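# The sharp constant in the Wasserstein convergence of the empirical measure for bounded densities in dimension two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the worst-case quadratic Wasserstein risk of the empirical measure, to leading order, over all densities on the two-dimensional flat torus that lie between two given bounds. For each fixed density the risk is equivalent to $\log n/(4\pi n)$. The worst case is larger by an explicit factor, the inverse of the Hashin–Shtrikman bound from the theory of composite materials, and no estimator has a smaller constant. For periodic densities we give the exact asymptotics, with a transition at period $\sqrt{\log n/n}$.

---

Let $\Omega=\mathbb R^2/\mathbb Z^2$ be the flat torus, with distance denoted by $|x-y|$. The quadratic Wasserstein distance between two probability measures on $\Omega$ is given by
$$W_2^2(\mu,\nu):=\inf_\gamma\iint|x-y|^2\,d\gamma(x,y),$$
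where $\gamma$ runs over the couplings of $\mu$ and $\nu$. Fix $0<f_{\min}<1<f_{\max}<\infty$. We write $\mathcal P_0$ for the class of probability measures whose density $f$ takes its values in $[f_{\min},f_{\max}]$. No regularity is required. If $\mu_n$ is the empirical measure of $n$ independent points $X_1,\dots,X_n$ with law $\mu$, we put
$$\mathcal C_n(\mu):=\frac{4\pi n}{\log n}\,\mathbb E W_2^2(\mu_n,\mu).$$

The rate $\sqrt{\log n/n}$ goes back to Ajtai, Komlós and Tusnády [1]. Vincent Divol [8] gave a Fourier-analytic proof that $\mathbb EW_p(\mu_n,\mu)\le C\sqrt{\log n/n}$ on $\mathcal P_0$, in which $\mu$ enters the constant only through $f_{\min}$ and $f_{\max}$. What is the best such constant, and which densities are the hardest?

For $p=2$, the literature suggests that the density should not matter. Luigi Ambrosio, Federico Stra and Dario Trevisan [3] proved that $\mathcal C_n(\mu)\to1$ for the uniform measure, as predicted in [6] (see [4] for other exponents). Dario Benedetto and Emanuele Caglioti [5] conjectured that a smooth positive density on a planar domain gives the same limit as the uniform one. This was established for Hölder densities by Ambrosio, Michael Goldman and Trevisan [2].

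In this note, we show that the limit is the same for every $\mu\in\mathcal P_0$, but that the best constant over the class is a different one. Let
$$\kappa:=\frac{f_{\max}+2f_{\min}-1}{f_{\min}(f_{\max}+1)}=1+\frac{(1-f_{\min})(f_{\max}-1)}{f_{\min}(f_{\max}+1)}.$$

**Theorem 1.** *As $n\to\infty$,*
$$\sup_{\mu\in\mathcal P_0}\mathcal C_n(\mu)\to\kappa\qquad\text{and}\qquad\inf_{\mu\in\mathcal P_0}\mathcal C_n(\mu)\to1.\tag{1}$$
*Moreover, if $\hat\mu$ ranges over all estimators based on $X_1,\dots,X_n$ with values in the probability measures on $\Omega$, then*
$$\inf_{\hat\mu}\sup_{\mu\in\mathcal P_0}\mathbb EW_2^2(\hat\mu,\mu)\sim\frac{\kappa}{4\pi}\,\frac{\log n}{n}.\tag{2}$$

The extremal densities that we construct oscillate at a scale depending on $n$. Let $\rho$ be the density of a measure in $\mathcal P_0$. Its effective conductivity is the symmetric matrix $A$ defined by
$$\xi\cdot A\xi:=\min_{w\in H^1(\Omega)}\int\rho\,|\xi+\nabla w|^2,\qquad\xi\in\mathbb R^2.$$
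It satisfies $f_{\min}I\le A\le I$. We set $\sigma:=\sqrt{\det A}$.

**Theorem 2.** *Let $N=N_n$ be positive integers, and let $\mu^N$ have density $x\mapsto\rho(Nx)$. Then*
$$\mathcal C_n(\mu^N)=o(1)+\begin{cases}1+\dfrac{2\log N}{\log n}\left(\dfrac1\sigma-1\right)&\text{if }N\sqrt{\log n/n}\to0,\\[3mm]1&\text{if }N\sqrt{\log n/n}\to\infty.\end{cases}$$
*In particular, taking $N=1$, we have $\mathcal C_n(\mu)\to1$ for every fixed $\mu\in\mathcal P_0$.*

Thus the normalized cost grows from $1$ to $1/\sigma$ as the oscillations get finer. It falls back to $1$ once the period is much shorter than the typical displacement. The number $1/\kappa$ is the lower bound of Hashin and Shtrikman [10] for the conductivity of an isotropic planar mixture of two materials with conductivities $f_{\min}$ and $f_{\max}$ and mean $1$ (see [12]). Their assemblage of coated discs, repeated with a period of order $(\log n)/\sqrt n$, is asymptotically a worst density in $\mathcal P_0$.

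As in [3, 8], we compare $W_2$ with a negative Sobolev norm. To keep track of constants, this norm has to be weighted by $f$, as in [5, 7]. The main difficulty is the upper bound in (1). A general density may oscillate at all scales at once and has no effective conductivity, so the classical bound does not apply. We instead insert an explicit trial field in the variational principle of [10], and show by Fourier analysis that the bound holds on average over locations and scales (Lemma 6). The correctors used for Theorem 2 are the usual ones of periodic homogenization [11].

The minimax lower bound of Jonathan Niles-Weed and Quentin Berthet [13], quoted in [8], is of order $n^{-1/2}$ for $W_2$ in dimension two. To obtain (2), we combine Kantorovich duality with the integration by parts behind the van Trees inequality [9].

## The proof

We abbreviate $a=f_{\min}$ and $b=f_{\max}$, take $n$ large, and set
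$$\ell:=\log n,\qquad h:=\sqrt{\ell/n},\qquad\Lambda:=\frac1{2\pi}\log\frac1h\sim\frac{\ell}{4\pi}.$$
Until we turn to periodic densities, all constants and error terms are uniform over $\mathcal P_0$. The norm of $L_p(\Omega)$ is $\|\cdot\|_p$. We write $u^y:=u(\cdot-y)$, and $e_m(x):=e^{2i\pi m\cdot x}$ for $m\in\mathbb Z^2$. A function on $\mathbb R^2$ supported in $\{|z|\le1/4\}$ is also regarded as a function on $\Omega$.

Fix a smooth nondecreasing function $\eta$, equal to $0$ on $[0,1/8]$ and to $1$ on $[1/4,\infty)$. Then $K(z):=\eta'(|z|)/(2\pi|z|)$ is a smooth radial probability density. Put $K_r:=r^{-2}K(\cdot/r)$. For $0<r\le R\le1$, define
$$U_{r,R}(z):=\int_r^R\big(1-\eta(|z|/s)\big)\frac{ds}{2\pi s},\qquad g_{r,R}(z):=-\nabla U_{r,R}(z)=\big(\eta(|z|/r)-\eta(|z|/R)\big)\frac{z}{2\pi|z|^2}.$$
The field $g_{r,R}$ is supported in $\{r/8\le|z|\le R/4\}$, and
$$\begin{gathered}\operatorname{div}g_{r,R}=K_r-K_R,\qquad U_{r,R}(0)=\frac1{2\pi}\log\frac Rr=\|g_{r,R}\|_2^2+O(1),\\ \|U_{r,R}\|_1\le C,\qquad|\nabla^kU_{r,R}(z)|\le C(r+|z|)^{-k}\quad(k=1,2,3).\end{gathered}\tag{3}$$
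We write $g:=g_{h,1}$.

**Linearization from above.** Let $\mu\in\mathcal P_0$ have density $f$. For $\phi\in L_2$ of mean zero, define the weighted negative Sobolev norm by
$$\|\phi\|_f^2:=\sup_{\psi\text{ smooth}}\Big\{2\int\phi\psi-\int f|\nabla\psi|^2\Big\}.$$
This is a Hilbert norm, equivalent to the unweighted one, and $\|\operatorname{div}v\|_f^2\le\int|v|^2/f$. We identify absolutely continuous measures with their densities.

**Lemma 1.** *Let $\nu,\nu'$ be probability measures with bounded densities, and assume that $\nu\ge(1-\varepsilon)\mu$ for some $\varepsilon\in(0,1)$. Then*
$$W_2(\nu,\mu)\le(1-\varepsilon)^{-1/2}\|\nu-\mu\|_f,\qquad W_2(\nu,\nu')\le2(1-\varepsilon)^{-1/2}\|\nu-\nu'\|_f.$$

Both bounds are known [14]. The first is the Benamou–Brenier inequality along the segment from $\mu$ to $\nu$, on which the density stays above $(1-\varepsilon)f$. The second follows from Peyre's inequality $W_2(\nu,\nu')\le2\|\nu-\nu'\|_\nu$.

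Call a probability density an *$r$-bump at $y$* if it is bounded by $Cr^{-2}$ and supported within distance $Cr$ of $y$. For instance, $K_r^y$ is an $r$-bump at $y$, and $f$ is a $1$-bump at every point.

**Lemma 2.** *If $\nu$ is an $r$-bump and $\nu'$ is an $R$-bump at the same point, with $r\le R\le1$, then $\|\nu-\nu'\|_f^2\le C(1+\log(R/r))$.*

*Proof.* The Green function of the torus satisfies $G(z)=\frac1{2\pi}\log(1/|z|)+O(1)$. Let $\mathcal G(\nu,\nu'):=\iint G(x-x')\,d\nu(x)\,d\nu'(x')$. The density bounds give $\mathcal G(\nu,\nu)\le\frac1{2\pi}\log\frac1r+C$ and $\mathcal G(\nu',\nu')\le\frac1{2\pi}\log\frac1R+C$. The support condition gives $\mathcal G(\nu,\nu')\ge\frac1{2\pi}\log\frac1R-C$. It remains to expand the right-hand side of $\|\nu-\nu'\|_f^2\le a^{-1}\mathcal G(\nu-\nu',\nu-\nu')$. ∎

**Lemma 3.** *We have $n\,\mathbb EW_2^2(\mu_n,\mu)\le\mathcal D(f)+o(\ell)$, where*
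$$\mathcal D(f):=\int f(y)\,\|\operatorname{div}g^y\|_f^2\,dy.$$

*Proof.* Consider the two square grids of meshes $r_0=1/\lfloor\sqrt n\rfloor$ and $r_1=1/\lfloor\sqrt n/\ell\rfloor$. For $i=0,1$, let $\nu_{i,y}$ be the measure $\mu$ conditioned on the square of mesh $r_i$ containing $y$. It is an $r_i$-bump at $y$. The measures $\nu_i:=\frac1n\sum_j\nu_{i,X_j}$ have mean $\mu$, and $W_2(\mu_n,\nu_0)\le\sqrt2\,r_0$.

Let $\varepsilon=\ell^{-1/4}$. Each square $Q$ of mesh $r_1$ satisfies $n\mu(Q)\ge a\ell^2$. By Chernoff's bound, the event $\{\nu_1\ge(1-\varepsilon)\mu\}$ therefore fails with probability at most $n\exp(-a\ell^{3/2}/2)=o(1/n)$. As $W_2\le1$, its complement is negligible. On this event, Lemma 1 gives
$$W_2(\mu_n,\mu)\le\sqrt2\,r_0+C\|\nu_0-\nu_1\|_f+(1-\varepsilon)^{-1/2}\|\nu_1-\mu\|_f.$$
By independence and Lemma 2,
$$n\,\mathbb E\|\nu_0-\nu_1\|_f^2=\int f(y)\|\nu_{0,y}-\nu_{1,y}\|_f^2\,dy\le C\log\ell,\qquad n\,\mathbb E\|\nu_1-\mu\|_f^2=\int f(y)\|\nu_{1,y}-\mu\|_f^2\,dy.$$
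By Lemma 2 again, $\nu_{1,y}-\mu$ is at distance $O(\sqrt{\log\ell})$ from $K_h^y-K_1^y=\operatorname{div}g^y$. Since $\mathcal D(f)\le a^{-1}\|g\|_2^2=O(\ell)$, the result follows from Minkowski's inequality. ∎

**Linearization from below.** The next lemma is a variant of the duality arguments of [1, 3]. We need it for an arbitrary measure $\nu$.

**Lemma 4.** *For $\mu\in\mathcal P_0$, any probability measure $\nu$ and any $\psi\in C^2(\Omega)$,*
$$W_2^2(\nu,\mu)\ge2\int\psi\,d(\nu-\mu)-\int|\nabla\psi|^2d\mu-C\|\nabla\psi\|_4^2\,\|\nabla^2\psi\|_4.$$

*Proof.* View $\psi$ as a periodic function on $\mathbb R^2$, and let
$$H_1(x):=\sup_{z\ne0}\frac{|\psi(x+z)-\psi(x)|}{|z|},\qquad H_2(x):=\sup_{z\ne0}\frac{|\nabla\psi(x+z)-\nabla\psi(x)|}{|z|}.$$
By Morrey's inequality, $H_k^3$ is at most a constant times the Hardy–Littlewood maximal function of $|\nabla^k\psi|^3$. The maximal theorem in $L_{4/3}$ gives $\|H_k\|_4\le C\|\nabla^k\psi\|_4$. For all $x$ and $z$,
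$$2\big(\psi(x+z)-\psi(x)\big)-|z|^2\le|\nabla\psi(x)|^2+4H_1(x)^2H_2(x).$$
Indeed, the left-hand side is negative if $|z|>2H_1(x)$, and it is always at most $2\nabla\psi(x)\cdot z-|z|^2+H_2(x)|z|^2$. Integrate this inequality against an optimal coupling, with $x$ distributed according to $\mu$, and use $f\le b$ and Hölder's inequality. ∎

The last term in Lemma 4 has expectation $o(h^2)=o(\ell/n)$ whenever $\psi$ is a random function with
$$\mathbb E\|\nabla\psi\|_4^4=O(h^4),\qquad\mathbb E\|\nabla^2\psi\|_4^4=o(1).\tag{4}$$

**Lemma 5.** *Let $\mu\in\mathcal P_0$ and $Nh\to0$. Let $(\psi_y)_{y\in\Omega}$ be a measurable family of smooth functions such that*
$$\|\psi_y\|_1\le C,\qquad|\nabla\psi_y(x)|\le\frac C{h+|x-y|},\qquad|\nabla^2\psi_y(x)|\le\frac C{(h+|x-y|)^2}+\frac{CN}{h+|x-y|}.\tag{5}$$
*Then $\psi:=\frac1n\sum_j(\psi_{X_j}-\mathbb E\psi_{X_j})$ satisfies (4), and*
$$n\,\mathbb EW_2^2(\mu_n,\mu)\ge2\int\psi_y(y)f(y)\,dy-\iint|\nabla\psi_y(x)|^2f(x)f(y)\,dx\,dy-o(\ell).$$

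*Proof.* For i.i.d. vectors $Z_j$, expanding the fourth power gives
$$\mathbb E\Big|\frac1n\sum_j(Z_j-\mathbb EZ_j)\Big|^4\le Cn^{-2}(\mathbb E|Z_1|^2)^2+Cn^{-3}\mathbb E|Z_1|^4.$$
Hence, uniformly in $x$,
$$\begin{aligned}\mathbb E|\nabla\psi(x)|^4&\le Cn^{-2}\ell^2+Cn^{-3}h^{-2}\le Ch^4,\\ \mathbb E|\nabla^2\psi(x)|^4&\le Cn^{-2}(h^{-2}+N^2\ell)^2+Cn^{-3}h^{-6}=C(\ell^{-1}+N^2h^2)^2+C\ell^{-3}.\end{aligned}$$
This proves (4). By independence,
$$n\,\mathbb E\int\psi\,d(\mu_n-\mu)=\int\psi_y(y)\,d\mu(y)-\iint\psi_y(x)\,d\mu(x)\,d\mu(y),$$
and the last integral is $O(1)$. Likewise, $n\,\mathbb E\int|\nabla\psi|^2d\mu\le\iint|\nabla\psi_y(x)|^2d\mu(x)\,d\mu(y)$. We conclude by Lemma 4 with $\nu=\mu_n$. ∎

**Averaging over scales.** In polar coordinates $z=r\omega$, write $|g(z)|^2dz=\lambda(dr)\,d\omega$, where $d\omega$ is the uniform probability on the unit circle. The measure $\lambda$ is supported in $[h/8,1/4]$ and is bounded by $dr/(2\pi r)$, with equality on $[h/4,1/8]$. Its mass is $\Lambda+O(1)$.

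For two families of functions on $\Omega$, write $u_r\approx v_r$ if $\int_0^1\|u_r-v_r\|_2^2\,dr/r\le C$. By the Cauchy–Schwarz inequality,
$$u_r\approx v_r\quad\Longrightarrow\quad\int\|u_r-v_r\|_2\,\lambda(dr)\le C\sqrt\ell.\tag{6}$$
If $\|u\|_2\le C$ and $|s(\xi)|\le C\min(|\xi|,|\xi|^{-1/2})$, Parseval's identity shows that $\sum_ms(rm)\hat u(m)e_m\approx0$. We apply this to
$$f_r:=K_r*f,\qquad F_r(x):=\int f(x-r\omega)\,\omega\omega^{\mathsf T}d\omega.$$
The Fourier transform of the matrix-valued measure $\omega\omega^{\mathsf T}d\omega$ is smooth, equals $I/2$ at the origin, and is $O(|\xi|^{-1/2})$ at infinity by stationary phase. The Fourier transform of $K$ is a Schwartz function equal to $1$ at the origin. Therefore
$$F_r\approx\tfrac12f_rI,\qquad r\nabla f_r\approx0.\tag{7}$$

Note that $a\le f_r\le b$ and $\int f_r=1$. If $\Phi$ is a fixed smooth function on $[a,b]$, the symmetry of $K$ gives
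$$\Big|\int\Phi(f_r)(f-f_r)\Big|=\Big|\int\big(\Phi(f_r)-K_r*\Phi(f_r)\big)f\Big|\le Cr\|\nabla f_r\|_2.$$
By (6) and (7), it follows that
$$\iint\Phi(f_r)(f-f_r)\,dx\,\lambda(dr)=O(\sqrt\ell).\tag{8}$$

**Bound of the largest cost.** We come to the central estimate.

**Lemma 6.** *For every $\mu\in\mathcal P_0$, we have $\mathcal D(f)\le\kappa\Lambda+C\sqrt\ell$.*

*Proof.* Let $\Gamma$ be the orthogonal projection of $L_2$ vector fields onto gradients. It is the Fourier multiplier with symbol $\Pi(m)=mm^{\mathsf T}/|m|^2$, where $\Pi(0)=0$. Put
$$c:=\frac2{b+1},\qquad\chi:=1-c(f-a).$$

*Step 1: the variational principle.* Since $(f-a)|\nabla\psi-cg^y|^2\ge0$, we have pointwise
$$2g^y\cdot\nabla\psi-f|\nabla\psi|^2\le2\chi g^y\cdot\nabla\psi-a|\nabla\psi|^2+c^2(f-a)|g^y|^2.$$
Integrating and maximizing over $\psi$, we obtain
$$\|\operatorname{div}g^y\|_f^2\le\frac1a\int\chi g^y\cdot\Gamma(\chi g^y)+c^2\int(f-a)|g^y|^2.\tag{9}$$

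*Step 2: the projection of one Fourier mode.* Let $B_m(r):=I$ if $r|m|\le1$, and $B_m(r):=\Pi(m)$ otherwise. We claim that
$$\big\|\Gamma(e_mg)-e_mB_m(|\cdot|)g\big\|_2\le C\qquad\text{for all }m\in\mathbb Z^2.\tag{10}$$
For $m=0$ the left-hand side vanishes, as $g$ is a gradient. For $m\ne0$, let $s=\max(h,1/|m|)$ and split $g=g_{h,s}+g_{s,1}$.

The field $g_{h,s}$ is zero unless $s=1/|m|$, in which case $\|(e_m-1)g_{h,s}\|_2\le C|m|s=C$. Since $g_{h,s}$ is a gradient, this gives
$$\|\Gamma(e_mg_{h,s})-e_mg_{h,s}\|_2\le C.$$
Next, $|\Pi(m+k)-\Pi(m)|\le C|k|/|m|$ for all $k\in\mathbb Z^2$. By Parseval's identity and (3),
$$\|\Gamma(e_mg_{s,1})-e_m\Pi(m)g_{s,1}\|_2\le\frac{C\|\nabla g_{s,1}\|_2}{|m|}\le\frac C{s|m|}\le C.$$
Finally, $g_{h,s}+\Pi(m)g_{s,1}-B_m(|\cdot|)g$ is supported in $\{s/8\le|z|\le s\}$ and bounded by $C/s$, so its $L_2$ norm is bounded. This proves (10).

*Step 3: summing the modes.* Define the real symmetric matrix field $M_r:=\sum_m\hat\chi(m)e_mB_m(r)$, which satisfies $\|M_r\|_2\le C$. Since $\Gamma$ commutes with translations, we have in $L_2(dy\,dz)$
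$$\Gamma(\chi g^y)(y+z)-M_{|z|}(y+z)g(z)=\sum_m\hat\chi(m)e_m(y)\Big[\Gamma(e_mg)(z)-e_m(z)B_m(|z|)g(z)\Big].$$
By Parseval's identity in $y$ and (10), this function has norm at most $C\|\chi\|_2\le C$. We integrate (9) against $f(y)\,dy$ and replace $\Gamma(\chi g^y)(x)$ by $M_{|x-y|}(x)g^y(x)$. The error is at most $C\|g\|_2\le C\sqrt\ell$. Writing $y=x-r\omega$, we get
$$\mathcal D(f)\le\iint\Big[\frac\chi a\operatorname{tr}(M_rF_r)+c^2(f-a)\operatorname{tr}F_r\Big]dx\,\lambda(dr)+C\sqrt\ell.$$
Since $\operatorname{tr}I=2$ and $\operatorname{tr}\Pi(m)=1$ for $m\neq 0$,
$$\operatorname{tr}M_r=\chi+\sum_{r|m|\le1}\hat\chi(m)e_m\approx\chi+K_r*\chi.$$
Using (6) and (7), we first replace $F_r$ by $\frac12f_rI$, and then $\operatorname{tr}M_r$ by $\chi+K_r*\chi$. This yields
$$\mathcal D(f)\le\iint f_r\Big[\frac{\chi^2+\chi\,(K_r*\chi)}{2a}+c^2(f-a)\Big]dx\,\lambda(dr)+C\sqrt\ell.$$

*Step 4: a polynomial inequality.* We have $K_r*\chi=1-c(f_r-a)$. As $a\le f\le b$, we also have
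$$\chi^2\le1-2c(f-a)+c^2(b-a)(f-a).$$
Once this bound is inserted, the integrand is affine in $f$, with coefficients that are polynomials in $f_r$. By (8), we may then replace $f$ by $f_r$. We arrive at
$$\mathcal D(f)\le\iint P(f_r)\,dx\,\lambda(dr)+C\sqrt\ell,\qquad P(t):=\frac ta\Big[1-2c(t-a)+\frac{c^2}2(t-a)(t+b)\Big].$$
Our choice of $c$ gives $P(1)=(1-c(1-a))/a=\kappa$. The coefficients of $t^3$ and $t^2$ in $P$ are $\frac{c^2}{2a}$ and $-\frac{c^2}{2a}(a+b+2)$, so that
$$P(t)=\kappa+P'(1)(t-1)-\frac{c^2}{2a}(t-1)^2(a+b-t).$$
Since $f_r\le b$ and $\int f_r=1$, we have $\int P(f_r)\le\kappa$ for every $r$. The lemma follows, as $\lambda$ has mass $\Lambda+O(1)$. ∎

Lemmas 3 and 6 show that
$$\sup_{\mu\in\mathcal P_0}\mathcal C_n(\mu)\le\kappa+o(1).\tag{11}$$

**Bound of the smallest cost.** Let $\psi_y$ be the function that is radial around $y$, vanishes for $|x-y|\ge1/4$, and has gradient
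$$\nabla\psi_y(x)=-\frac{g(x-y)}{f_{|x-y|}(y)}.$$
Since $f_r\ge a$ and $|\partial_rf_r|\le C/r$, the bounds (5) hold with $N=1$. Moreover,
$$\psi_y(y)=\int\frac{\lambda(dr)}{f_r(y)}+O(1),\qquad\int f|\nabla\psi_y|^2=\int\frac{\operatorname{tr}F_r(y)}{f_r(y)^2}\,\lambda(dr).$$
Integrate these two quantities against $f(y)\,dy$. By (6) and (7), both integrals equal $\iint(f/f_r)\,dy\,\lambda(dr)+O(\sqrt\ell)$. This is $\Lambda+O(\sqrt\ell)$, by (8) with $\Phi(t)=1/t$. Lemma 5 then gives $\mathcal C_n(\mu)\ge1-o(1)$, uniformly on $\mathcal P_0$.

For the uniform measure, $\mathcal D(1)\le\|g\|_2^2=\Lambda+O(1)$, so Lemma 3 gives the reverse inequality. This proves the second limit in (1).

**Periodic densities.** We now prove Theorem 2. Let $f=\rho(N\cdot)$. From here on, constants may also depend on $\rho$ and on a fixed $\varepsilon>0$, and the $o(\cdot)$ terms may depend on the sequence $(N_n)$.

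The measure $\mu^N$ gives mass $N^{-2}$ to each square of the grid of mesh $1/N$. It can therefore be coupled with the uniform measure so that the two points are within distance $\sqrt2/N$. Coupling the samples in the same way, we see that the values of $(\mathbb EW_2^2(\mu_n,\mu))^{1/2}$ for these two measures differ by at most $2\sqrt2/N$. This settles the case $Nh\to\infty$.

Assume now that $Nh\to0$, and put
$$\Lambda_{\rm in}:=\frac1{2\pi}\log\frac1{Nh},\qquad\Lambda_{\rm out}:=\frac{\log N}{2\pi\sigma}.$$
We must show that $n\,\mathbb EW_2^2(\mu_n,\mu)=\Lambda_{\rm in}+\Lambda_{\rm out}+o(\ell)$ for $\mu=\mu^N$.

*Scales below the period.* The function $R(z):=\int\rho(y+z)/\rho(y)\,dy$ is bounded and continuous, with $R(0)=1$. For each fixed $t>0$, the region $|z|\ge t/N$ contributes a bounded amount to $\|g_{h,1/N}\|_2^2$. Letting $n\to\infty$ and then $t\to0$, we obtain
$$\iint\frac{f(x)}{f(y)}|g_{h,1/N}(x-y)|^2dx\,dy=\int R(Nz)|g_{h,1/N}(z)|^2dz=\Lambda_{\rm in}+o(\ell).\tag{12}$$
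By symmetry, the same holds with $f(y)/f(x)$ in place of $f(x)/f(y)$.

*Scales above the period.* With $\nabla^\perp=(-\partial_2,\partial_1)$, the dual formula for the effective conductivity [11, Chapter 1] reads
$$\xi\cdot A^{-1}\xi=\min_{\tilde w\in H^1(\Omega)}\int\rho^{-1}|\xi+\nabla^\perp\tilde w|^2.$$
In this formula and in the definition of $A$, the minimizer of mean zero is linear in $\xi$. By approximation in $H^1$, there are smooth maps $w,\tilde w:\Omega\to\mathbb R^2$ such that, for all $\xi$,
$$\int\rho|\xi+\nabla(w\cdot\xi)|^2\le(1+\varepsilon)\,\xi\cdot A\xi,\qquad\int\rho^{-1}|\xi+\nabla^\perp(\tilde w\cdot\xi)|^2\le(1+\varepsilon)\,\xi\cdot A^{-1}\xi.\tag{13}$$
Let $V(z):=\sigma^{-1}U_{1/N,1}(A^{-1/2}z)$. As $A\le I$, this function is supported in $\{|z|\le1/4\}$. By (3),
$$V(0)=\Lambda_{\rm out},\qquad\int\nabla V\cdot A\nabla V=\Lambda_{\rm out}+O(1),\qquad\|\nabla^2V\|_2\le CN.$$
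Define the corrected potential and the corrected flux by
$$\varphi_y:=V^y+\frac1Nw(N\cdot)\cdot\nabla V^y,\qquad J_y:=A\nabla V^y+\frac1N\nabla^\perp\big(\tilde w(N\cdot)\cdot A\nabla V^y\big).$$
From (3) and $\nabla V(0)=0$, we get
$$\varphi_y(y)=\Lambda_{\rm out},\qquad\|\varphi_y\|_1\le C,\qquad|\nabla\varphi_y(x)|+|J_y(x)|+\frac{|\nabla^2\varphi_y(x)|}N\le\frac C{N^{-1}+|x-y|}.\tag{14}$$
We claim that, uniformly in $y$,
$$\max\Big(\int f|\nabla\varphi_y|^2,\ \int\frac{|J_y|^2}f\Big)\le(1+\varepsilon)\Lambda_{\rm out}+C\sqrt\ell.\tag{15}$$

Indeed, the terms of $\nabla\varphi_y$ and $J_y$ containing $\nabla^2V$ have bounded $L_2$ norm, so dropping them changes the integrals by $O(\sqrt\ell)$. What remains has the form $\sum_{i,j}\int u_{ij}(N\cdot)\,\partial_iV^y\partial_jV^y$, with bounded periodic functions $u_{ij}$. The Poincaré inequality on the squares of mesh $1/N$ gives
$$\Big|\int u(N\cdot)v-\int u\int v\Big|\le\frac CN\|u\|_\infty\|\nabla v\|_1.$$
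Each $u_{ij}$ can thus be replaced by its mean, with an error of at most $CN^{-1}\|\nabla V\|_2\|\nabla^2V\|_2\le C\sqrt\ell$. Then (15) follows from (13), applied with $\xi=\nabla V^y(x)$ and $\xi=A\nabla V^y(x)$ respectively.

*Combining the two ranges.* The fields $\nabla\varphi_y$ and $J_y$ are bounded by $CN$, while $\|g_{h,1/N}\|_1\le C/N$. The cross terms in the two computations below are therefore $O(1)$.

For the upper bound, take $v_y:=g_{h,1/N}^y-J_y$. The function $-\operatorname{div}J_y=-\operatorname{div}(A\nabla V^y)$ is the translate by $y$ of $\sigma^{-1}(K_{1/N}-K_1)(A^{-1/2}\cdot)$. It is thus a $1/N$-bump minus a $1$-bump at $y$. By Lemma 2, $\|\operatorname{div}v_y-\operatorname{div}g^y\|_f\le C$. Hence, by (12) and (15),
$$\mathcal D(f)\le\iint\frac{f(y)}{f(x)}|v_y(x)|^2dx\,dy+C\sqrt\ell\le\Lambda_{\rm in}+(1+\varepsilon)\Lambda_{\rm out}+o(\ell).$$
Lemma 3 gives the same bound for $n\,\mathbb EW_2^2(\mu_n,\mu)$.

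For the lower bound, take $\psi_y:=U_{h,1/N}^y/f(y)+\varphi_y$. This family satisfies (5), by (3) and (14), and $\int\psi_y(y)f(y)\,dy=\Lambda_{\rm in}+\Lambda_{\rm out}$. Lemma 5, together with (12) and (15), yields
$$n\,\mathbb EW_2^2(\mu_n,\mu)\ge\Lambda_{\rm in}+(1-\varepsilon)\Lambda_{\rm out}-o(\ell).$$
Since $\varepsilon$ is arbitrary, Theorem 2 is proved.

**Coated discs.** We recall the planar form of the construction of [10]. Let $\alpha=(1-a)/(b-a)$ and $\beta=(b-a)/(b+a)$. By Vitali's theorem, almost all of $\Omega$ can be covered by countably many disjoint discs. In each of them, let $\rho_*$ be equal to $b$ on the concentric disc occupying a fraction $\alpha$ of the area, and to $a$ elsewhere. Then $\int\rho_*=1$.

On the unit disc with this conductivity, consider
$$u(x):=\frac{1-\beta\min(1,\alpha/|x|^2)}{1-\alpha\beta}\;\xi\cdot x.$$
This function is continuous, and harmonic off the circle $|x|^2=\alpha$. Its normal flux is continuous across that circle, because $b(1-\beta)=a(1+\beta)$. On the unit circle,
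$$u=\xi\cdot x,\qquad a\,\partial_ru=a\,\frac{1+\alpha\beta}{1-\alpha\beta}\,\xi\cdot x=\kappa^{-1}\xi\cdot x.$$
Integration by parts shows that the mean of $\rho_*|\nabla u|^2$ over the disc is $\kappa^{-1}|\xi|^2$. The rescaled copies of $u-\xi\cdot x$, extended by zero, sum to a function of $H^1(\Omega)$. The effective conductivity of $\rho_*$ is therefore at most $\kappa^{-1}I$.

Theorem 2 with $\rho=\rho_*$ and $N=\lfloor\sqrt n/\ell\rfloor$ gives $\mathcal C_n(\mu^N)\ge\kappa-o(1)$. With (11), this completes the proof of (1).

**Bound of the minimax risk.** The upper bound in (2) is (11). For the lower bound, fix $\varepsilon\in(0,1)$ and take
$$\rho=(1-\varepsilon)\rho_*+\varepsilon,\qquad N=\lfloor\sqrt n/\ell\rfloor,\qquad f=\rho(N\cdot).$$
As $\rho\le(1+\varepsilon/a)\rho_*$, we have $\sigma\le(1+\varepsilon/a)/\kappa$. Also, $\Lambda_{\rm out}\sim\ell/(4\pi\sigma)$.

Let $Q$ range over the squares of mesh $1/N$. For $\theta=(\theta_Q)\in[-\tau,\tau]^{N^2}$, let $\mu_\theta$ be the probability measure with density $f_\theta$ proportional to $f\sum_Qe^{\theta_Q}\mathbf 1_Q$. Then
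$$e^{-2\tau}f\le f_\theta\le e^{2\tau}f,\qquad\partial_{\theta_Q}\log f_\theta=\mathbf 1_Q-\mu_\theta(Q).$$
The values of $\rho$ lie in a compact subset of $(a,b)$. We can therefore fix $\tau\in(0,\varepsilon)$, independent of $n$, such that every $\mu_\theta$ belongs to $\mathcal P_0$.

Draw the $\theta_Q$ independently, with density $q(t)$ proportional to $(\tau^2-t^2)_+^4$, and then draw the sample from $\mu_\theta$. The variables $\zeta_Q:=(q'/q)(\theta_Q)$ are i.i.d. and centered, with a finite fourth moment. The derivative in $\theta_Q$ of the joint log-density of $\theta$ and the sample is
$$S_Q=n\big(\mu_n(Q)-\mu_\theta(Q)\big)+\zeta_Q.$$
Let $\varphi_Q$ be the corrected potential $\varphi_y$ with $y$ the center of $Q$. We use the random test function
$$\psi:=\frac1n\sum_QS_Q\varphi_Q=\psi^{(1)}+\psi^{(2)},\qquad\psi^{(1)}:=\sum_Q\big(\mu_n(Q)-\mu_\theta(Q)\big)\varphi_Q,\quad\psi^{(2)}:=\frac1n\sum_Q\zeta_Q\varphi_Q.$$

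Let $\hat\mu$ be any estimator. It depends on the sample only, and $q$ vanishes at $\pm\tau$. Integrating by parts in $\theta_Q$, we find
$$\mathbb E\Big[S_Q\int\varphi_Q\,d(\hat\mu-\mu_\theta)\Big]=\mathbb E\Big[\partial_{\theta_Q}\int\varphi_Q\,d\mu_\theta\Big]=\mathbb E\Big[\int_Q\varphi_Q\,d\mu_\theta-\mu_\theta(Q)\int\varphi_Q\,d\mu_\theta\Big].$$
By (14), we have $\varphi_Q=\Lambda_{\rm out}+O(1)$ on $Q$, and $\int\varphi_Q\,d\mu_\theta=O(1)$. Summing over $Q$ gives
$$n\,\mathbb E\int\psi\,d(\hat\mu-\mu_\theta)=\Lambda_{\rm out}+O(1).\tag{16}$$

Let $Q(y)$ be the square containing $y$. By (14), the family $(\varphi_{Q(y)})_y$ satisfies (5). Lemma 5, applied conditionally on $\theta$, shows that $\psi^{(1)}$ satisfies (4). Conditional independence and (15) also give
$$n\,\mathbb E\int|\nabla\psi^{(1)}|^2d\mu_\theta\le e^{2\tau}\max_Q\int f|\nabla\varphi_Q|^2\le e^{2\varepsilon}(1+\varepsilon)\Lambda_{\rm out}+o(\ell).\tag{17}$$
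For $k=1,2$, the independence of the $\zeta_Q$ and (14) yield
$$\big(\mathbb E|\nabla^k\psi^{(2)}(x)|^4\big)^{1/2}\le\frac C{n^2}\sum_Q|\nabla^k\varphi_Q(x)|^2\le\frac{CN^{2k}\ell}{n^2}.$$
This is $o(h^2)$ for $k=1$ and $o(1)$ for $k=2$. Hence $\psi$ also satisfies (4) and the final bound in (17). By Lemma 4 and (16),
$$n\sup_{\mu\in\mathcal P_0}\mathbb EW_2^2(\hat\mu,\mu)\ge n\,\mathbb EW_2^2(\hat\mu,\mu_\theta)\ge\big(2-e^{2\varepsilon}(1+\varepsilon)\big)\Lambda_{\rm out}-o(\ell),$$
with an error term that does not depend on $\hat\mu$. Dividing by $\ell$, and letting $n\to\infty$ and then $\varepsilon\to0$, we obtain (2). This finishes the proof of Theorem 1.

**Remark 1.** The theorem of [8] is stated for $\mathbb EW_2$ rather than $\mathbb EW_2^2$, which makes no difference here. The measures in $\mathcal P_0$ satisfy a common Poincaré inequality, and $W_2(\mu_n,\mu)$ is an $n^{-1/2}$-Lipschitz function of the sample. By tensorization, as in [3], its variance is $O(1/n)$. The best asymptotic constant in that theorem for $p=d=2$ is thus $\sqrt{\kappa/(4\pi)}$.

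**Remark 2.** By (11) and Theorem 2, the coated discs have $\sigma=1/\kappa$ exactly. Taking $N=\lfloor n^t\rfloor$ with $0\le t<1/2$ then shows that every number between $1$ and $\kappa$ is the limit of $\mathcal C_n$ along some sequence in $\mathcal P_0$.

The limit depends on the geometry of the density, and not only on the distribution of its values. If $\rho$ depends on one coordinate only, then $1/\sigma=(\int\rho^{-1})^{1/2}$. For $f_{\min}=1/10$ and $f_{\max}=10$, stripes taking these two values give $1/\sigma\approx3.02$. Coated discs with the same proportions give $\kappa\approx8.36$.

**Remark 3.** We have not determined the behavior of $\mathcal C_n(\mu^N)$ when $N$ is exactly of order $\sqrt{n/\log n}$. The displacements are then comparable to the period, and the Hessian bound in (4) is no longer available.

## References

[1] M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica*, 4, 1984.

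[2] L. Ambrosio, M. Goldman and D. Trevisan. On the quadratic random matching problem in two-dimensional domains. *Electronic Journal of Probability*, 27, 2022.

[3] L. Ambrosio, F. Stra and D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields*, 173, 2019.

[4] V. Armegioiu, M. Goldman, F. Grotto and D. Trevisan. Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717, 2026.

[5] D. Benedetto and E. Caglioti. Euclidean random matching in 2D for non-constant densities. *Journal of Statistical Physics*, 181, 2020.

[6] S. Caracciolo, C. Lucibello, G. Parisi and G. Sicuro. Scaling hypothesis for the Euclidean bipartite matching problem. *Physical Review E*, 90, 2014.

[7] N. Clozeau and F. Mattesini. Annealed quantitative estimates for the quadratic 2D-discrete random matching problem. arXiv:2303.00353, 2023.

[8] V. Divol. A short proof on the rate of convergence of the empirical measure for the Wasserstein distance. arXiv preprint, 2021.

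[9] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[10] Z. Hashin and S. Shtrikman. A variational approach to the theory of the effective magnetic permeability of multiphase materials. *Journal of Applied Physics*, 33, 1962.

[11] V. V. Jikov, S. M. Kozlov and O. A. Oleinik. *Homogenization of Differential Operators and Integral Functionals*. Springer, 1994.

[12] G. W. Milton. *The Theory of Composites*. Cambridge University Press, 2002.

[13] J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Annals of Statistics*, 50, 2022.

[14] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: Control, Optimisation and Calculus of Variations*, 24, 2018.
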